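\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Ex}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A sharp logarithmic lower bound for the number of extremals\\
of isoperimetric Sturm--Liouville problems\\
with an indefinite integral on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
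On a time scale with $N+1$ points, the isoperimetric Sturm--Liouville problem
has exactly $2N-2$ extremals. We add to its Lagrangian a term that depends on
an indefinite integral of the unknown function. If this term and the inner
integrand have bounded first derivatives, and the nabla derivative enters the
inner integrand linearly with a constant coefficient, then at least
$2\log_2N-C$ extremals remain, with $C$ independent of the time scale between
given endpoints. On infinite time scales infinitely many remain. The bound is
sharp up to $C$: for the example whose solutions Martins and Torres proposed to
study, we construct time scales with exactly $2\lceil\log_2N\rceil$ extremals.
The lower bound rests on the inequality
$\lambda_{2j+1}\ge\frac{25}{16}\lambda_j$, which we prove for the Dirichlet
eigenvalues, with zero potential, of every compact time scale. No constant
greater than one works if $2j+1$ is replaced by $2j$.
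\end{abstract}

%--------------------------------------------------

\section{Introduction}

Throughout, $a<b$ are fixed real numbers, $\ell=b-a$, and $\T$ is a compact
time scale with endpoints $a$ and $b$, backward jump $\rho$ and nabla
derivative $\nabla$ \cite{BP}. We say that $\T$ has $N$ \emph{steps} if it has
$N+1$ points, and we put $N=\infty$ if $\T$ is infinite. No differentiability
of $\rho$ is required. Our aim is to count the extremals of
\begin{equation}
\label{functional}
\cL(y)=\int_a^b\Bigl((y^\nabla)^2(t)-q(t)(y^\rho)^2(t)
+G\bigl(t,y^\rho(t),z(t)\bigr)\Bigr)\nabla t,
\end{equation}
where
$$
z(t)=\int_a^t\bigl(\alpha y^\nabla(\tau)+g(\tau,y^\rho(\tau))\bigr)\nabla\tau,
$$
under the conditions
\begin{equation}
\label{constraint}
y(a)=y(b)=0,\qquad \cJ(y)=\int_a^b(y^\rho)^2(t)\,\nabla t=1 .
\end{equation}
Here $\alpha$ is a constant, and $G$ and $g$ have bounded derivatives in the
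unknowns. We call the case $G=2cz$, $\alpha=1$, $g=0$ the \emph{model problem}.

Necessary optimality conditions for problems with an indefinite integral on time
scales are due to Martins and Torres \cite{MT}. Their last example is the model
problem with $c=1$. Under their condition $(H)$, namely $\rho(t)=a_1t+a_0$, it
leads to the equation
\begin{equation}
\label{MTequation}
y^{\nabla\nabla}(t)+q(t)y^\rho(t)+\lambda y^\rho(t)=a_1,
\end{equation}
and they leave the study of its solutions as an open problem. For $c=0$ the
extremals are the normalized eigenfunctions \cite{ABW,FT}, so there are $2N-2$
of them wherever the points of $\T$ are placed. We determine how many can be
destroyed by the indefinite integral.

In Subsection~\ref{sub:ratio} we prove that the Dirichlet eigenvalues of
$y^{\nabla\nabla}+\lambda y^\rho=0$ satisfy
$\lambda_{2j+1}\ge\frac{25}{16}\lambda_j$ on every $\T$, whereas
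$\lambda_{2j}/\lambda_j$ can be arbitrarily close to $1$
(Theorem~\ref{thm:ratio}). In Subsection~\ref{sub:lower} we deduce that
(\ref{functional})--(\ref{constraint}) has at least $2\log_2N-C$ extremals,
and infinitely many if $N=\infty$ (Theorem~\ref{thm:lower}). For the model
problem with $|c|\ell^{5/2}+\ell^2\max|q|<6/5$, Subsection~\ref{sub:model}
gives the explicit bound $2\lfloor\log_2N\rfloor$ (Theorem~\ref{thm:explicit}).
In Subsection~\ref{sub:sharp} we show that, for every $c\ne0$, each even number
from $2\lceil\log_2N\rceil$ to $2N-2$ is the number of extremals of the model
problem on some time scale with $N$ steps (Theorem~\ref{thm:sharp}). The delta
versions are discussed in Subsection~\ref{sub:duality}.
Section~\ref{sec:applications} returns to (\ref{MTequation}): under $(H)$, with
$a_1$ fixed, only a bounded number of extremals is lost. Thus dropping $(H)$
changes the guaranteed number from $2N-O(1)$ to $2\log_2N+O(1)$.

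The closest earlier counts concern a quadratic polynomial on the unit sphere of
$\R^n$, studied by Forsythe and Golub \cite{FG} and by Mattheij and S\"oderlind
\cite{MS}. We use their secular equation. For a general matrix only two
stationary points are guaranteed, whatever the dimension, so a lower bound that
grows with $N$ must use the structure of a time scale. The eigenvalue
asymptotics of a fixed time scale are studied in \cite{ADP,ET}; we need instead
an inequality that holds for all indices and all time scales. The idea of
bounding eigenvalue ratios by comparing scaled Pr\"ufer angles at two
frequencies comes from Ashbaugh and Benguria \cite{AB}, who obtained upper
bounds for differential equations. The principle that two critical points
survive the perturbation of a sphere of eigenvectors is classical in
bifurcation theory \cite{Bohme}. We apply it to groups of eigenvalues, with
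estimates that depend neither on their size nor on their width.

%--------------------------------------------------

\section{Preliminaries}

The calculus on time scales is presented in \cite{BP}. In this paper $[a,b]$ is
a real interval, and $\partial_i$ is differentiation in the $i$th variable. The
\emph{data} are $a$, $b$, $\alpha$, $q$, $G$ and $g$. They do not depend on
$\T$, and we suppose that
\begin{enumerate}
\item $q:[a,b]\to\R$ is continuous, with $Q:=\max|q|$;
\item $G:[a,b]\times\R^2\to\R$ and $g:[a,b]\times\R\to\R$ are continuous;
\item $\partial_2G$, $\partial_3G$ and $\partial_2g$ exist and are continuous
and bounded.
\end{enumerate}

As in \cite{ET}, a function on $\T$ is extended affinely across each gap. Let
$\cH$ be the space of functions in $H^1_0(a,b)$ that are affine on the gaps.
For $t\in(a,b]$ put $t^-=\sup\{s\in\T:s<t\}$ and $t^+=\min\{s\in\T:s\ge t\}$.
The nabla integrals of $(y^\nabla)^2$, $(y^\rho)^2$, $q(y^\rho)^2$ and $y$ are,
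respectively,
$$
\cE(y)=\int_a^b y'(t)^2dt,\quad \cJ(y)=\int_a^b y(t^-)^2dt,\quad
\cQ(y)=\int_a^b q(t^+)y(t^-)^2dt,\quad \cZ(y)=\int_a^b y(t^+)\,dt .
$$
These formulas make sense on all of $H^1_0(a,b)$, in which $\cH$ is the
$\cE$-orthogonal complement of the functions vanishing on $\T$. A quadratic
form and its bilinear form are denoted by the same letter, and
$\|y\|:=\cJ(y)^{1/2}$.

On $\cH$ the form $\cJ$ is positive definite and compact relative to $\cE$. Let
$$
0<\lambda_1<\lambda_2<\cdots,\qquad \omega_k:=\sqrt{\lambda_k}\qquad(1\le k<N),
$$
be the eigenvalues of $\cE$ with respect to $\cJ$, and let $(\phi_k)$ be a
$\cJ$-orthonormal basis of eigenfunctions. The corresponding objects for
$\cE-\cQ$ are denoted by $\Lambda_k$ and $\psi_k$. All these eigenvalues are
simple \cite{ABW,ET}, and $|\Lambda_k-\lambda_k|\le Q$ by the min--max
principle. If $\T=\{t_0<\dots<t_N\}$, we write $h_i=t_i-t_{i-1}$. In the
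coordinates $\sqrt{h_{i+1}}\,y(t_i)$, $1\le i<N$, the form $\cE$ has the
symmetric tridiagonal matrix with entries
\begin{equation}
\label{jacobi}
J_{ii}=\frac1{h_{i+1}}\Bigl(\frac1{h_i}+\frac1{h_{i+1}}\Bigr),\qquad
J_{i,i+1}=-h_{i+1}^{-3/2}h_{i+2}^{-1/2}.
\end{equation}

Write $\cL=\cE+\cP$. Then
$$
d\cP(y)\eta=\int_a^b\Bigl((\partial_2G-2qy^\rho)\eta^\rho
+\partial_3G\cdot\Bigl(\alpha\eta+\int_a^t\partial_2g\,\eta^\rho\,\nabla\tau\Bigr)\Bigr)\nabla t .
$$
This expression is continuous in $y$ under uniform convergence. Moreover, there
is $M$, depending only on the data, such that
\begin{equation}
\label{dP}
|d\cP(y)\eta|\le M\Bigl(\|\eta\|+\int_a^b|\eta|\,\nabla t\Bigr)
\qquad\mbox{whenever }\|y\|=1 .
\end{equation}

\begin{Definition}
A function $y\in\cH$ is an \emph{extremal} of
(\ref{functional})--(\ref{constraint}), with \emph{multiplier} $\lambda\in\R$,
if $\cJ(y)=1$ and $d\cL(y)=\lambda\,d\cJ(y)$ on $\cH$.
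\end{Definition}

An extremal determines its multiplier. Integration by parts turns the definition
into the integral form of the Euler--Lagrange equation of \cite{MT},
$$
2y^\nabla(t)+\alpha W(t)+\int_t^b\bigl(\partial_2G-2(q+\lambda)y^\rho
+W\partial_2g\bigr)\nabla\tau=\mathrm{const},\qquad
W(t)=\int_{\rho(t)}^b\partial_3G\,\nabla\tau .
$$
In particular, extremals are of class $C^1_{ld}$. For the model problem with
$c=1$, under $(H)$, the nabla derivative of this identity is
(\ref{MTequation}).

The second estimate in the next lemma is Krein's bound for strings
\cite{Krein}. We include its short proof.

\begin{Lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] $\|y\|_\infty^2\le2\|y\|\,\cE(y)^{1/2}$ for all $y\in\cH$.
\item[(b)] $\omega_j\ge2j/\ell$ for $1\le j<N$.
\item[(c)] If a sequence of time scales with endpoints $a$, $b$ tends to $\T$
in the Hausdorff metric, and $k<N$, then their $\lambda_k$, $\Lambda_k$ and
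$\cZ(\psi_k)^2$ tend to those of $\T$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Since $y$ is affine on the gaps, $(y(t)-y(t^-))y'(t)\ge0$ almost
everywhere. Hence
$y(s)^2=-2\int_s^byy'\,dt\le-2\int_s^by(t^-)y'(t)\,dt\le2\|y\|\cE(y)^{1/2}$.

(c) The points $t^\pm$ converge for all but countably many $t$. The unit ball
of $H^1_0(a,b)$ is uniformly bounded and equicontinuous, so $\cJ$, $\cQ$ and
$\cZ$ converge uniformly on it. The numbers $1/(\Lambda_k+Q)$ are the nonzero
eigenvalues of the compact operator on $H^1_0(a,b)$ that represents $\cJ$ in
the inner product $\cE-\cQ+Q\cJ\ge\cE$. These operators converge in norm.
Therefore the ordered nonzero eigenvalues converge and, as they are simple, so
do the normalized eigenfunctions, up to sign. For $\lambda_k$ take $q=0$.

(b) By (c) we may suppose that $\T$ is finite. By Sturm's oscillation theorem,
the piecewise affine function $\phi_j$ has $j$ open nodal intervals. Let $u_i$
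be its restriction to the $i$th one, extended by zero. Let $\ell_i$ be the
length of that interval, and $m_i$ the measure of the set of $t$ for which
$t^-$ belongs to it. Testing the eigenvalue equation with $u_i$ gives
$\cE(u_i)=\lambda_j\cJ(u_i)\le\lambda_jm_i\ell_i\cE(u_i)/4$. Thus
$2j\le\omega_j\sum_i\sqrt{m_i\ell_i}\le\omega_j\ell$.
\end{proof}

We also need a known critical point theorem. It originates with Conley and
Zehnder \cite{CZ}; for arbitrary closed manifolds and $C^1$ functions see
Chang \cite{Chang} and Szulkin \cite{Szulkin}.

\begin{Lemma}
\label{lem:cup}
Let $S$ be a closed smooth manifold, $B$ a nondegenerate quadratic form on
$\R^p$, and $R:S\times\R^p\to\R$ a bounded $C^1$ function with bounded
differential. Then $B(x)+R(e,x)$ has at least $\operatorname{cuplength}(S)+1$
critical points. In particular it has at least two if $S$ is a sphere.
\end{Lemma}

For the sphere of dimension zero, the last assertion is obtained by applying
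the first one to each of its two points.

%--------------------------------------------------

\section{Main results}

\subsection{An eigenvalue inequality for all time scales}
\label{sub:ratio}

We first describe the effect of one step of the time scale on the Pr\"ufer
angle. For $s\ge0$ and $\theta\in\R$ put
$$
y=\sin\theta,\qquad p=\cos\theta,\qquad P=p-sy,\qquad Y=y+sP .
$$
Let $T_s(\theta)$ be the argument of $P+iY$, chosen continuously in
$(s,\theta)$ with $T_0(\theta)=\theta$. Differentiation gives
\begin{equation}
\label{monotone}
\frac{\partial T_s}{\partial\theta}=\frac1{P^2+Y^2}>0,\qquad
\frac{\partial T_s}{\partial s}=\frac{P^2+y^2}{P^2+Y^2}>0 .
\end{equation}

\begin{Lemma}
\label{lem:doubling}
Let $\Phi(\theta)=2\theta+3\pi/4$. Then
$T_{5s/4}(\Phi(\theta))<\Phi(T_s(\theta))$ for all $s>0$ and $\theta\in\R$.
\end{Lemma}

\begin{proof}
Put $x=1/s$ and $\delta=T_s(\theta)-\theta$. Then $\delta$ is an argument of
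$$
(P+iY)(p-iy)=(1-s^2y^2)+i(s-s^2yp).
$$
We claim that
\begin{equation}
\label{three}
0<\delta<\frac{3\pi}2,\qquad \cos\delta<2x\sin\delta,\qquad
\sin\bigl(\theta+T_s(\theta)\bigr)=(1-2x^2)\sin\delta+2x\cos\delta .
\end{equation}
Indeed, $\delta$ increases continuously from $0$ with $s$, and $\delta=3\pi/2$
would require both $|sy|=1$ and $syp>1$. The other two relations follow from
the identities
$$
2x(s-s^2yp)-(1-s^2y^2)=y^2+P^2,\qquad
Yp+Py=(1-2x^2)(s-s^2yp)+2x(1-s^2y^2).
$$

Fix $\theta$. By (\ref{monotone}),
$\Phi(T_s(\theta))-T_{5s/4}(\Phi(\theta))=\frac34s+O(s^2)$ as $s\to0$. So it is
enough to show that this difference has no zero $s>0$. Suppose that it has one.
Then (\ref{three}) holds also with $(\theta,x,\delta)$ replaced by
$(\Phi(\theta),4x/5,2\delta)$. In particular $0<\delta<3\pi/4$. Put
$u=\cot\delta$ and $\xi=1.6x$; the decimal coefficients below are exact. The
two instances of the middle relation in (\ref{three}) read
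\begin{equation}
\label{range}
u<2x,\qquad u^2-2\xi u-1<0 .
\end{equation}
Insert the two instances of the last relation in (\ref{three}) into
$$
2\sin^2\bigl(\theta+T_s(\theta)\bigr)=1+\sin\bigl(\Phi(\theta)+\Phi(T_s(\theta))\bigr),
$$
and divide by $\sin^2\delta$. The result is
\begin{equation}
\label{contact}
2(1-2x^2+2xu)^2=(1+\xi)u^2+(2-\xi^2)u+1-\xi=(u+1-\xi)V,
\end{equation}
where $V:=(1+\xi)u+1$. We show that (\ref{range}) and (\ref{contact}) are
incompatible.

\emph{Case $x\ge0.58$.} Equation (\ref{contact}) is $Au^2+2Bu+C=0$, with
$$
A=8x^2-1.6x-1,\qquad B=-8x^3+1.28x^2+4x-1,\qquad C=8x^4-8x^2+1.6x+1 .
$$
We have
\begin{align*}
AC-B^2&=7.68x^5-9.6384x^4-0.64x^3+4.8x-2\\
&=(x-0.875)^2\,(7.68x^3+3.8016x^2+0.1328x-2.6782)\\
&\qquad+0.011475\,(x-0.875)+0.0605375 .
\end{align*}
The cubic factor increases for $x>0$ and exceeds $0.17$ at $x=0.58$. The last
line is positive for all $x>0$. Hence $AC>B^2$, and (\ref{contact}) has no real
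solution.

\emph{Case $0<x<0.58$.} The polynomial $u^2-2\xi u-1$ decreases for $u<0$, and
it equals $\xi^2/(1+\xi)^2>0$ at $u=-1/(1+\xi)$. So (\ref{range}) gives $V>0$,
and then (\ref{contact}) gives $u\ge\xi-1$, that is, $V\ge\xi^2$. Multiply
(\ref{contact}) by $1+\xi$, use $(V-\xi^2)V\le(V-\xi^2/2)^2$, and take square
roots. With $K=\sqrt{2+3.2x}$ we obtain
\begin{equation}
\label{affine}
K(1-2x^2+2xu)\le(1+\xi)u+1-\xi^2/2,\qquad \xi-1\le u\le2x .
\end{equation}
Both sides of the first inequality are affine in $u$, so it must hold at one of
the two endpoints. At $u=\xi-1$ it says that
$$
1-2x+1.2x^2\le1.28x^2/K .
$$
On $(0,0.58]$ the left side decreases and exceeds $0.24$, while the right side
increases and is less than $0.22$. So this is false. At $u=2x$ it says that
$K(1+2x^2)\le1+2x+1.92x^2$, whence $K\le1+r$ with $r=2x/(1+2x^2)$. But $r\le2x$
and $r^2\le1/2$, so that $(1+r)^2\le1.5+4x<2+3.2x=K^2$. Thus (\ref{affine}) is
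impossible.
\end{proof}

\begin{Theorem}[Universal eigenvalue inequality]
\label{thm:ratio}
Let $j\ge1$. On every compact time scale with $N>2j+1$ steps, finite or
infinite,
\begin{equation}
\label{ratio}
\lambda_{2j+1}\ge\frac{25}{16}\,\lambda_j .
\end{equation}
On the other hand, the infimum of $\lambda_{2j}/\lambda_j$ over the time scales
with $2j+1$ steps is $1$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c) it suffices to prove (\ref{ratio}) for finite $\T$.
Write $y_i=y(t_i)$, $p_i=y^\nabla(t_i)/\omega$ and $p_0=p_1$. The equation
$y^{\nabla\nabla}+\omega^2y^\rho=0$ with $y_0=0$ becomes
$$
p_i=p_{i-1}-\omega h_iy_{i-1},\qquad y_i=y_{i-1}+\omega h_ip_i\qquad(1\le i\le N).
$$
Define $\theta_0(\omega)=0$ and
$\theta_i(\omega)=T_{\omega h_i}(\theta_{i-1}(\omega))$. For $\omega>0$, the
number $\omega^2$ is an eigenvalue if and only if
$\theta_N(\omega)\in\pi\mathbb{Z}$. By (\ref{monotone}), $\theta_N$ is
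continuous and strictly increasing, and $\theta_N(0)=0$. Hence
$\theta_N(\omega_k)=k\pi$. Starting from $0<\Phi(0)$,
Lemma~\ref{lem:doubling} and (\ref{monotone}) give by induction
$\theta_i(5\omega/4)<\Phi(\theta_i(\omega))$ for all $i$. Therefore
$$
\theta_N(5\omega_j/4)<2j\pi+3\pi/4<\theta_N(\omega_{2j+1}),
$$
which proves (\ref{ratio}).

For the second assertion, start with any $\{t_0<\dots<t_j\}$ and add the $j+1$
points $a+1/(h_1\omega^2)$ and $t_i-1/\omega$, $1\le i\le j$, where $\omega$ is
large. In the matrix (\ref{jacobi}) of the new time scale, the diagonal entries
at the added points are $\omega^2(1+o(1))$. The other $j-1$ diagonal entries
are $O(\omega)$, and the off-diagonal entries are $O(\omega^{3/2})$. Thus
$\lambda_k/\omega^2\to1$ for $j\le k\le2j$.
\end{proof}

\begin{Remark}
\begin{enumerate}
\item For equal steps, $\lambda_k=(2N/\ell)^2\sin^2(k\pi/2N)$. Taking $N=2j+2$
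and $j\to\infty$ shows that the best constant in (\ref{ratio}) valid for all
$j$ lies in $[25/16,2]$. We do not determine it. Only the index $2j+1$ affects
the leading term of our count.
\item No such inequality holds for general strings with point masses, whose
spectrum can be any finite set of positive numbers \cite{GK}. On a time scale
the mass at a point equals the length of the next step. This is why a single
parameter $s$ occurs in both $P$ and $Y$.
\end{enumerate}
\end{Remark}

Put $\gamma=3/(5\ell)$, and call an index $k$ \emph{wide} if
$\omega_{k+1}-\omega_k\ge\gamma$. Cutting the set $\{k:1\le k<N\}$ after each
wide index divides it into sets of consecutive indices, which we call
\emph{blocks}.

\begin{Cor}
\label{cor:blocks}
If $2\le N<\infty$, there are at least $\lfloor\log_2N\rfloor$ blocks. If
$N=\infty$, there are infinitely many blocks, and each of them is finite.
\end{Cor}

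\begin{proof}
If $2j+1<N$, then Theorem~\ref{thm:ratio} and Lemma~\ref{lem:basic}(b) give
$$
\omega_{2j+1}-\omega_j\ge\frac{\omega_{2j+1}}5\ge\frac{2(2j+1)}{5\ell}\ge(j+1)\gamma .
$$
So one of $j,\dots,2j$ is wide. Consequently a block that starts at $j$ ends no
later than $2j$; this is trivially true also when $2j+1\ge N$. By induction the
$r$th block ends no later than $2^{r+1}-2$. If there are just $r$ blocks, then
$N<2^{r+1}$.
\end{proof}

%--------------------------------------------------

\subsection{The lower bound}
\label{sub:lower}

Let $n<N$ be finite, and let $I\subseteq\{1,\dots,n\}$ be a nonempty set of
consecutive indices. Denote by $X_n$ the span of $\phi_1,\dots,\phi_n$, by $S$
the unit sphere of the span of $\{\phi_k:k\in I\}$, and by $X'$ the span of the
remaining $\phi_k$ with $k\le n$. For $e\in S$ and $w=\sum w_k\phi_k\in X'$ put
$$
m=\cE(e),\qquad D=\sum_{k\notin I}|\lambda_k-m|\,w_k^2,\qquad
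\hat w=\sum_{k\notin I}\operatorname{sgn}(\lambda_k-m)\,w_k\phi_k .
$$
Since $\lambda_{\min I}\le m\le\lambda_{\max I}$, the signs are nonzero and do
not depend on $e$.

\begin{Lemma}
\label{lem:two}
There is an absolute constant $C_0$ for which at least two pairs
$(e,w)\in S\times X'$ have the following properties:
\begin{enumerate}
\item[(a)] $\|w\|\le1$ and
$D\le C_0M\bigl(1+\max_{\eta\in\{e,w,\hat w\}}\int_a^b|\eta|\,\nabla t\bigr)$;
\item[(b)] if $\|w\|<1/2$, then $y=\sqrt{1-\|w\|^2}\,e+w$ is a critical point
of $\cL$ on the unit sphere of $X_n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on
$[1/2,\infty)$. Let $\zeta(r)=\sqrt{1-r\chi(r)^2}$, and define
$$
\Psi(e,w)=\zeta(\|w\|^2)e+\chi(\|w\|^2)w,\qquad
F(e,w)=m+\sum_{k\notin I}(\lambda_k-m)w_k^2+\cP(\Psi(e,w)).
$$
Then $\|\Psi\|=1$. In the variables $e$ and $x_k=|\lambda_k-m|^{1/2}w_k$, the
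function $F$ is the sum of a fixed nondegenerate quadratic form in $x$ and a
$C^1$ function that is independent of $x$ outside a compact set. By
Lemma~\ref{lem:cup}, $F$ has at least two critical points.

On $\{\|w\|<1/2\}$ the map $\Psi$ is a diffeomorphism onto an open subset of
the unit sphere of $X_n$, and $F=\cL\circ\Psi$ there. This proves (b). At any
critical point, the derivative of $F$ in the direction $(0,\hat w)$ vanishes:
$$
2D+d\cP(\Psi)\bigl[2\cJ(w,\hat w)(\zeta'e+\chi'w)+\chi\hat w\bigr]=0 .
$$
If $\|w\|>1$, the bracket is zero, so that $D=0$ and $w=0$, a contradiction.
Hence $\|\hat w\|=\|w\|\le1$. The coefficients of $e$, $w$ and $\hat w$ in the
bracket are then bounded by an absolute constant, and (a) follows from
(\ref{dP}).
\end{proof}

\begin{Theorem}[Lower bound for the number of extremals of
(\ref{functional})--(\ref{constraint})]
\label{thm:lower}
Under assumptions 1--3 there is a constant $C$, depending only on the data,
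such that (\ref{functional})--(\ref{constraint}) has at least $2\log_2N-C$
extremals on every time scale with $N$ steps, $2\le N<\infty$. On every
infinite time scale it has infinitely many extremals.
\end{Theorem}

\begin{proof}
Let $I$ be a block, let $\max I\le n<N$, and let $(e,w)$ be a pair given by
Lemma~\ref{lem:two}. Each $\eta\in\{e,w,\hat w\}$ has $\|\eta\|\le1$ and
$\cE(\eta)\le m+D$. By Lemma~\ref{lem:basic}(a),
$$
D\le C_0M\bigl(1+\sqrt2\,\ell\,(m+D)^{1/4}\bigr).
$$
Hence $D\le C_1(1+m^{1/4})$, where $C_1$ depends only on the data. For
$k\notin I$ we have $|\omega_k-\sqrt m|\ge\gamma$, and so
$|\lambda_k-m|\ge\gamma\sqrt m$. It follows that
$$
\|w\|^2\le\frac{C_1(1+m^{1/4})}{\gamma\sqrt m}.
$$
By Lemma~\ref{lem:basic}(b), $\sqrt m\ge2\min I/\ell$. There is therefore an
integer $k_0$, depending only on the data, such that $\|w\|<1/2$ whenever
$\min I>k_0$. For such a block we obtain two distinct critical points $y$ of
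$\cL$ on the unit sphere of $X_n$, both with
\begin{equation}
\label{localized}
\sum_{k\in I}\cJ(y,\phi_k)^2\ge\frac34 .
\end{equation}
A function of norm one satisfies (\ref{localized}) for at most one block.

If $N<\infty$, take $n=N-1$, so that $X_n=\cH$. By Corollary~\ref{cor:blocks}
there are at least $2\lfloor\log_2N\rfloor-2k_0$ extremals.

If $N=\infty$, fix a block with $\min I>k_0$, and choose one of the above
critical points $y_n\in X_n$ for each large $n$. The numbers
$\cE(y_n)\le m+D$ are bounded. By (\ref{dP}), so are the multipliers
$\cE(y_n)+\frac12d\cP(y_n)y_n$. Along a subsequence the multipliers tend to
some $\lambda$, and $y_n\to y$ weakly in $\cH$ and uniformly. Then $\|y\|=1$,
(\ref{localized}) holds, and $d\cL(y)\phi_k=\lambda\,d\cJ(y)\phi_k$ for every
$k$. Thus $y$ is an extremal. Corollary~\ref{cor:blocks} provides infinitely
many such blocks.
\end{proof}

%--------------------------------------------------

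\subsection{The model problem}
\label{sub:model}

In this subsection and the next, $2\le N<\infty$ and $\cL=\cE-\cQ+2c\cZ$. Put
$\beta_k=c\cZ(\psi_k)$. The function $y=\sum v_k\psi_k$ is an extremal with
multiplier $\lambda$ if and only if
\begin{equation}
\label{diagonal}
(\Lambda_k-\lambda)v_k=-\beta_k\quad(1\le k<N),\qquad \sum_kv_k^2=1 .
\end{equation}
As in \cite{FG,MS}, we introduce the continuous function $f:\R\to[0,\infty]$,
$$
f(\lambda)=\sum_{k:\,\beta_k\ne0}\frac{\beta_k^2}{(\Lambda_k-\lambda)^2}.
$$

\begin{Definition}
An index $k\in\{1,\dots,N-2\}$ is \emph{open} if $f(\lambda)<1$ for some
$\lambda\in(\Lambda_k,\Lambda_{k+1})$. A set $I$ of consecutive indices is
\emph{tight} if
$\sum_{k\in I}\beta_k^2>(\Lambda_{\max I}-\Lambda_{\min I})^2$.
\end{Definition}

\begin{Lemma}
\label{lem:secular}
The model problem has at most $2N-2$ extremals. If $r-1$ indices are open, it
has at least $2r$. If $\{1,\dots,N-1\}$ is a disjoint union of $r$ tight sets,
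it has at most $2r$.
\end{Lemma}

\begin{proof}
By (\ref{diagonal}), each root of $f=1$ is the multiplier of exactly one
extremal, each $\Lambda_k$ with $f(\Lambda_k)<1$ is the multiplier of exactly
two, and there are no other extremals. Unless $f\equiv0$, the function $f$ is
strictly convex between its poles and strictly monotone beyond the extreme
poles. So $p$ poles allow at most $2p$ roots of $f=1$, and each of the other
$N-1-p$ eigenvalues adds at most two extremals. This is the first assertion.

If $r-1$ indices are open then, since $f(\pm\infty)=0$, there are $r$ disjoint
open intervals, each containing an eigenvalue, with $f<1$ at their endpoints.
If $f>1$ somewhere in such an interval, then it contains two roots of $f=1$.
Otherwise it contains no pole, so $f<1$ throughout by convexity, and the
eigenvalue gives two extremals.

If $I$ is tight, then $f>1$ on $[\Lambda_{\min I},\Lambda_{\max I}]$, and this
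interval contains no multiplier. The complement of $r$ such intervals has $r-1$
bounded components, each with at most two roots of $f=1$, and two unbounded
components, each with at most one.
\end{proof}

\begin{Theorem}[Explicit lower bound for the model problem]
\label{thm:explicit}
If
\begin{equation}
\label{small}
|c|\,\ell^{5/2}+Q\ell^2<\frac65,
\end{equation}
then the model problem has at least $2\lfloor\log_2N\rfloor$ extremals on every
time scale with $N$ steps, $2\le N<\infty$.
\end{Theorem}

\begin{proof}
By Corollary~\ref{cor:blocks} and Lemma~\ref{lem:secular}, it suffices to show
that every wide index $j$ is open. Take $\lambda=\omega_j\omega_{j+1}$. For
$k\le j$ we have $\lambda-\lambda_k\ge\omega_k(\omega_{j+1}-\omega_k)$, and for
$k>j$ we have $\lambda_k-\lambda\ge\omega_k(\omega_k-\omega_j)$. Hence
$$
|\lambda_k-\lambda|\ge\gamma\omega_k\ge\frac6{5\ell^2}>Q\qquad\mbox{for all }k,
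$$
and so $\Lambda_j<\lambda<\Lambda_{j+1}$. Let
$y=-\sum\beta_k\psi_k/(\Lambda_k-\lambda)$. Then $f(\lambda)=\|y\|^2$ and
$$
(\lambda_k-\lambda)\,\cJ(y,\phi_k)=\cQ(y,\phi_k)-c\cZ(\phi_k).
$$
We have $\sum_k\cQ(y,\phi_k)^2\le Q^2\|y\|^2$. Summation by parts gives
$\cZ(\eta)=-\int_a^b\bigl(\rho(t)-\frac{a+b}2\bigr)\eta^\nabla\,\nabla t$, so
that $\cZ(\eta)^2\le\ell^3\cE(\eta)/4$ on $\cH$. Equivalently,
$\sum_k\cZ(\phi_k)^2/\omega_k^2\le\ell^3/4$. Therefore
$$
\|y\|\le\frac{5\ell^2}6\,Q\|y\|+\frac{|c|}\gamma\cdot\frac{\ell^{3/2}}2
=\frac56\bigl(Q\ell^2\|y\|+|c|\ell^{5/2}\bigr),
$$
and (\ref{small}) yields $\|y\|<1$.
\end{proof}

%--------------------------------------------------

\subsection{Time scales with few extremals}
\label{sub:sharp}

We now show that the number of steps can be doubled while only two extremals
are added. Condition (\ref{small}) is not needed here.

\begin{Theorem}[Sharpness of the lower bound]
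\label{thm:sharp}
Let $c\ne0$, let $q$ be continuous, and let $N\ge2$ and $r$ be integers with
$\lceil\log_2N\rceil\le r\le N-1$. Then there is a time scale with endpoints
$a$, $b$ and $N$ steps on which the model problem has exactly $2r$ extremals.
\end{Theorem}

\begin{proof}
Say that a finite time scale has \emph{type} $r$ if its indices can be divided
into $r$ tight sets such that the last index of each set, except the final set,
is open. By Lemma~\ref{lem:secular}, such a time scale has exactly $2r$
extremals. Every time scale with two steps has type $1$, because
$\beta_1\ne0$. We prove the following claim.

\emph{If $\T$ has $N$ steps and type $r$, and $1\le d\le N$, then some time
scale with $N+d$ steps has type $r+1$.}

By induction, the claim gives type $r$ for every number of steps from $r+1$ to
$2^r$, which is the theorem.

Let $\T=\{t_0<\dots<t_N\}$. For $1\le i\le d$ and large $\omega$ define
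$$
\kappa_i=\frac1{h_i}+\frac1{h_{i+1}},\qquad
\epsilon_i=\frac1{\omega-\kappa_i/2},\qquad \tau_i=t_i-\epsilon_i,
$$
with the convention $1/h_{N+1}=0$. Let
$\T_\omega=\T\cup\{\tau_1,\dots,\tau_d\}$. In the estimates below
$\omega\to\infty$, and the constants may depend on $\T$ and on the data. At an
interior point $t$ of $\T_\omega$, with neighbors $t-h'$ and $t+h''$, the
eigenvalue equation of $\cE-\cQ$ is
\begin{equation}
\label{pointwise}
\bigl(\Lambda+q(t+h'')\bigr)h''y(t)=\frac{y(t)-y(t-h')}{h'}+\frac{y(t)-y(t+h'')}{h''}.
\end{equation}
Let $I=\{N,\dots,N+d-1\}$ be the set of the top $d$ indices of $\T_\omega$.

\emph{Step 1: $\Lambda_k=\omega^2+O(1)$ for $k\in I$.} No two of the $\tau_i$
are neighbors. On the $d$-dimensional space of functions that vanish on $\T$,
the Rayleigh quotient is thus at least $\min_i\epsilon_i^{-2}-Q$. Hence
$\Lambda:=\Lambda_k\ge\omega^2/2$. Let $y$ be a corresponding eigenfunction
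with $\|y\|_\infty=1$. At an interior point of $\T$, the step $h''$ is bounded
below and $1/h'=O(\omega)$. So (\ref{pointwise}) gives
\begin{equation}
\label{old}
y(t)=O(1/\omega)\qquad\mbox{for all }t\in\T .
\end{equation}
After a change of sign we therefore have $y(\tau_i)=1$ for some $i$. Equation
(\ref{pointwise}) at $\tau_i$ becomes
\begin{equation}
\label{new}
\Lambda=\frac{1-y(t_{i-1})}{\epsilon_i(h_i-\epsilon_i)}+\frac{1-y(t_i)}{\epsilon_i^2}+O(1)
=\frac\omega{h_i}+\frac1{\epsilon_i^2}-\frac{y(t_i)}{\epsilon_i^2}+O(1).
\end{equation}
In particular $\Lambda=\omega^2+O(\omega)$. If $i<N$, equation
(\ref{pointwise}) at $t_i$ now reads
$$
\bigl(\omega^2h_{i+1}+O(\omega)\bigr)y(t_i)=-\omega+O(1).
$$
Hence $-y(t_i)/\epsilon_i^2=\omega/h_{i+1}+O(1)$. This holds for $i=N$ as well,
since $y(b)=0$. Substituting in (\ref{new}), we get
$\Lambda=\epsilon_i^{-2}+\kappa_i\omega+O(1)=\omega^2+O(1)$.

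\emph{Step 2: $I$ is tight.} All steps of $\T_\omega$ are at least $1/\omega$,
so $\|\psi_k\|_\infty\le\omega^{1/2}$. By (\ref{old}), every $y$ in the span of
$\{\psi_k:k\in I\}$ satisfies $\max_\T|y|=O(\omega^{-1/2})\|y\|$. Consequently
$$
\|y\|^2=\sum_{i=1}^d\epsilon_iy(\tau_i)^2+O(1/\omega)\|y\|^2 .
$$
For large $\omega$, the map $y\mapsto(y(\tau_1),\dots,y(\tau_d))$ is thus
injective on this span, and hence onto $\R^d$. Choose $y$ with $y(\tau_i)=1$
for all $i$. Then $\|y\|^2=O(1/\omega)$, $\max_\T|y|=O(1/\omega)$, and
$\cZ(y)=h_1+\dots+h_d+O(1/\omega)$. By the Cauchy--Schwarz inequality,
$$
\sum_{k\in I}\beta_k^2\ge\frac{c^2\cZ(y)^2}{\|y\|^2}\longrightarrow\infty .
$$
Together with Step 1, this shows that $I$ is tight for large $\omega$.

\emph{Step 3: the lower indices.} Since $\T_\omega\to\T$,
Lemma~\ref{lem:basic}(c) shows that $\Lambda_k$ and $\beta_k^2$ tend to their
values for $\T$ when $k<N$. So the $r$ tight sets of $\T$ remain tight. For
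$k\in I$ we have $\beta_k^2\le c^2\ell^2\omega$, and these indices contribute
$O(\omega^{-3})$ to $f(\lambda)$ at any fixed $\lambda$. Thus $f(\lambda)$
tends to its value for $\T$ whenever $\lambda$ is not an eigenvalue for $\T$,
and open indices remain open. Finally, fix a number $\lambda$ above all the
eigenvalues for $\T$ at which the function $f$ of $\T$ is less than $1$. For
large $\omega$ it shows that $N-1$ is open for $\T_\omega$. Hence $\T_\omega$
has type $r+1$.
\end{proof}

\begin{Cor}
\label{cor:exact}
Suppose that $c\ne0$ and that (\ref{small}) holds. The least number of
extremals of the model problem, over all time scales with endpoints $a$, $b$
and $N\ge2$ steps, lies between $2\lfloor\log_2N\rfloor$ and
$2\lceil\log_2N\rceil$. For $N=2^r$ it is exactly $2r$.
\end{Cor}

\begin{proof}
Combine Theorems~\ref{thm:explicit} and~\ref{thm:sharp}.
\end{proof}

\begin{Remark}
\begin{enumerate}
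\item If $N$ is not a power of two, Corollary~\ref{cor:exact} determines the
least number only to within two.
\item Type $r$ is defined by strict inequalities. The number of extremals in
Theorem~\ref{thm:sharp} is therefore unchanged by small displacements of the
interior points.
\item Step 2 shows the role of the indefinite integral. In the model problem
$z=y$, whereas the constraint involves $y^\rho$. The point $\tau_i$ has weight
close to $h_i$ in $\int_a^bz\,\nabla t$, but only weight $\epsilon_i$ in $\cJ$.
This is why $\sum_{k\in I}\beta_k^2$ becomes large, however small $c\neq0$ is.
\end{enumerate}
\end{Remark}

%--------------------------------------------------

\subsection{Duality}
\label{sub:duality}

Replace $\rho$ and $\nabla$ by $\sigma$ and $\Delta$ in
(\ref{functional})--(\ref{constraint}). The reflection $t\mapsto a+b-t$
exchanges the two calculi \cite{Caputo}. It carries the delta model problem to
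the nabla model problem with reflected $q$. It carries the general delta
problem to a nabla problem with reflected data, in which
$z(t)=\alpha y(t)+\int_t^bg(\tau,y^\rho(\tau))\nabla\tau$. The proof of
Theorem~\ref{thm:lower} uses $\cP$ only through (\ref{dP}) and the continuity
of $d\cP$ under uniform convergence, and both remain valid. So
Theorems~\ref{thm:ratio}, \ref{thm:lower}, \ref{thm:explicit}
and~\ref{thm:sharp} hold in the delta calculus as well.

%--------------------------------------------------

\section{Applications}
\label{sec:applications}

We return to the condition under which (\ref{MTequation}) was derived in
\cite{MT}:
\begin{description}
\item[$(H)$] \qquad there are $a_1>0$ and $a_0\in\R$ with $\rho(t)=a_1t+a_0$ on
$\T\setminus\{a\}$.
\end{description}
For fixed $a_1$, this condition excludes the behavior found in
Theorem~\ref{thm:sharp}.

\begin{Proposition}
\label{prop:H}
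Under assumptions 1--3 there is a constant $C$, depending only on the data and
on $a_1$, such that (\ref{functional})--(\ref{constraint}) has at least $2N-C$
extremals on every time scale with $N$ steps, $2\le N<\infty$, that satisfies
$(H)$.
\end{Proposition}

\begin{proof}
Condition $(H)$ gives $h_i=a_1h_{i+1}$. Hence
$\int_a^b|\eta|\,\nabla t=a_1\int_a^b|\eta^\rho|\,\nabla t\le a_1\sqrt\ell\,\|\eta\|$
on $\cH$. Apply Lemma~\ref{lem:two} with $n=N-1$ and $I=\{k\}$. We get
$D\le D_0:=C_0M(1+a_1\sqrt\ell)$. If $\lambda_k$ is at distance greater than
$4D_0$ from the other eigenvalues, then $\|w\|<1/2$, and there are two
extremals satisfying (\ref{localized}). It remains to bound, independently of
$N$, the number of $k$ with $\lambda_{k+1}-\lambda_k\le4D_0$.

If $a_1=1$, then
$$
\lambda_{k+1}-\lambda_k=\frac{4N^2}{\ell^2}\sin\frac\pi{2N}\,\sin\frac{(2k+1)\pi}{2N}
\ge\frac4{\ell^2}\min\{2k+1,\,2N-2k-1\}.
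$$
If $a_1\ne1$, consider the two matrices obtained from (\ref{jacobi}) by
deleting the first row and column, and the last row and column. The former is
$a_1^2$ times the latter. By Cauchy's interlacing theorem, the $k$th eigenvalue
of each lies in $[\lambda_k,\lambda_{k+1}]$. With Lemma~\ref{lem:basic}(b) this
gives
$$
\lambda_{k+1}-\lambda_k\ge\bigl(\max\{a_1^2,a_1^{-2}\}-1\bigr)\frac{4k^2}{\ell^2}.
$$
In both cases the required bound follows.
\end{proof}

\begin{Remark}
By Proposition~\ref{prop:H} and Lemma~\ref{lem:secular}, on a finite time scale
satisfying $(H)$ equation (\ref{MTequation}) has between $2N-C$ and $2N-2$
solutions $(y,\lambda)$ subject to (\ref{constraint}). This covers the finite
intervals of the $h$-calculus and of the quantum calculus. On an infinite
compact time scale satisfying $(H)$ it has infinitely many, by
Theorem~\ref{thm:lower}.
\end{Remark}

\begin{Ex}
Let $a=0$, $b=1$ and $\max|q|<1/5$, and consider the problem of \cite{MT},
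$$
\cL(y)=\int_0^1\Bigl((y^\nabla)^2(t)-q(t)(y^\rho)^2(t)
+2\int_0^ty^\nabla(\tau)\nabla\tau\Bigr)\nabla t,
$$
subject to (\ref{constraint}). Here $c=1$, and (\ref{small}) holds. Let $\T$
have $1025$ points. Without the indefinite integral there are always $2046$
extremals. With it there are always at least $20$ and at most $2046$, and every
even number in this range occurs for some $\T$.
\end{Ex}

%--------------------------------------------------

\begin{thebibliography}{99}

\bibitem{ABW}
R. P. Agarwal, M. Bohner and P. J. Y. Wong,
Sturm--Liouville eigenvalue problems on time scales,
Appl. Math. Comput. 99 (1999), 153--166.

\bibitem{ADP}
P. Amster, P. De N\'apoli and J. P. Pinasco,
Eigenvalue distribution of second-order dynamic equations on time scales
considered as fractals, J. Math. Anal. Appl. 343 (2008), 573--584.

\bibitem{AB}
M. S. Ashbaugh and R. D. Benguria,
Optimal bounds for ratios of eigenvalues of one-dimensional Schr\"odinger
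operators with Dirichlet boundary conditions and positive potentials,
Comm. Math. Phys. 124 (1989), 403--415.

\bibitem{Bohme}
R. B\"ohme,
Die L\"osung der Verzweigungsgleichungen f\"ur nichtlineare Eigenwertprobleme,
Math. Z. 127 (1972), 105--126.

\bibitem{BP}
M. Bohner and A. Peterson,
\emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.

\bibitem{Caputo}
M. C. Caputo,
Time scales: from nabla calculus to delta calculus and vice versa via duality,
Int. J. Difference Equ. 5 (2010), 25--40.

\bibitem{Chang}
K.-C. Chang,
On the periodic nonlinearity and the multiplicity of solutions,
Nonlinear Anal. 13 (1989), 527--537.

\bibitem{CZ}
C. C. Conley and E. Zehnder,
The Birkhoff--Lewis fixed point theorem and a conjecture of V. I. Arnold,
Invent. Math. 73 (1983), 33--49.

\bibitem{ET}
J. Eckhardt and G. Teschl,
Sturm--Liouville operators on time scales,
J. Difference Equ. Appl. 18 (2012), 1875--1887.

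\bibitem{FT}
R. A. C. Ferreira and D. F. M. Torres,
Isoperimetric problems of the calculus of variations on time scales,
arXiv:0805.0278.

\bibitem{FG}
G. E. Forsythe and G. H. Golub,
On the stationary values of a second-degree polynomial on the unit sphere,
J. Soc. Indust. Appl. Math. 13 (1965), 1050--1068.

\bibitem{GK}
F. R. Gantmacher and M. G. Krein,
\emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical
Systems}, revised ed., AMS Chelsea, Providence, 2002.

\bibitem{Krein}
M. G. Krein,
On certain problems on the maximum and minimum of characteristic values and on
the Lyapunov zones of stability,
Amer. Math. Soc. Transl. (2) 1 (1955), 163--187.

\bibitem{MT}
N. Martins and D. F. M. Torres,
Generalizing the variational theory on time scales to include the delta
indefinite integral, Comput. Math. Appl. 61 (2011), 2424--2435;
arXiv:1102.3727.

\bibitem{MS}
R. M. M. Mattheij and G. S\"oderlind,
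On inhomogeneous eigenvalue problems. I,
Linear Algebra Appl. 88--89 (1987), 507--531.

\bibitem{Szulkin}
A. Szulkin,
A relative category and applications to critical point theory for strongly
indefinite functionals, Nonlinear Anal. 15 (1990), 725--739.

\end{thebibliography}

\end{document}
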